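# Worst-Case Tolerance of Identical Linear Consensus Protocols to Non-uniform Communication Delays: A Sharp Exponential Law for Unstable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the edge delays of a linear multi-agent system may differ before consensus is lost. The agents are stabilizable and have spectral abscissa $a>0$. All run the same finite-dimensional linear time-invariant protocol, driven by a weighted sum of delayed relative states. We consider strongly connected digraphs with at most $N$ nodes, weighted in-degrees at most one, and all nonzero Laplacian eigenvalues equal to one. On these graphs, a common delay may vary above a nominal value $h>0$ by an amount independent of $N$. For non-uniform delays, we prove that the best worst-case tolerance is $e^{-ahN+O(\log N)}$. The obstruction is a constant extra delay on one edge, and it applies to protocols of any order designed with knowledge of the graph. Exponential decay persists on unweighted graphs of in-degree at most two. We also find the exact exponent for each fixed, nominally stabilizing protocol.

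## I. Introduction

Consensus protocols coordinate vehicle formations and other networks of dynamical agents. Their links introduce delays that vary with time, with the link, and with the direction of transmission. If all links share one delay, the network splits into modes indexed by the Laplacian eigenvalues, and exact margins for a constant delay can be computed [2]. Non-uniform delays destroy this decomposition.

Bhusal and Subbarao [1] study general linear agents with one time-varying delay per directed edge. They propose a linear matrix inequality (LMI) whose distinctive terms involve pairwise differences of the delays. Their proof replaces differences of delay bounds by differences of the actual delays. When the bounds coincide, the LMI therefore tests, in effect, only a common delay, and Section V shows that its conclusion can be false. The natural repair is to certify a common delay and then allow some mismatch between the edges. The question is how much mismatch any such result can allow, with the best analysis and the best protocol.

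In some settings, mismatch costs little. For integrators on undirected graphs with symmetric constant delays, the uniform and non-uniform margins coincide [3]. Size-independent conditions for other agents on undirected graphs appear in [4]. Among negative results, Ref. [5] bounds the achievable delay margin of a single unstable loop. Ref. [6] shows that fixed high-order protocols fail as Laplacian eigenvalues approach the origin. Ref. [7] shows that small transmission delays can destroy periodic agreement trajectories. These mechanisms do not explain the results below, where the spectrum is fixed and the delays leave agreement trajectories unchanged.

The closest work concerns non-normal networks. Digraphs whose nonzero Laplacian eigenvalues coincide are the optimally synchronizable networks of [8], and their eigenvalues can be very sensitive to the weights [9]. Disturbances can also grow exponentially along vehicle strings [10, 11]. These facts suggest fragility. However, a large gain does not by itself produce a destabilizing delay, which is a single real parameter of fixed sign. This matters especially when the controller may be redesigned for each network. To our knowledge, no exponential bound on delay mismatch valid for all identical linear protocols has been published.

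This paper makes the following contributions, for the graphs and protocols described in the abstract.

1. For $a>0$ and $h>0$, the optimal worst-case tolerance is $e^{-ahN}$ up to polynomial factors in $N$ (Theorem IV.3).
2. For $a>0$ and delays in $[0,\bar\tau]$, as in [1], no protocol can guarantee more than $\bar\tau=(2\log N+8)/(a(N-1))$ (Corollary IV.4).
3. A fixed, nominally stabilizing protocol has a peak gain $\beta$. Its worst-case tolerance is $\beta^{-N+o(N)}$ if $\beta>1$, and at least inverse polynomial otherwise (Theorem IV.5). Double integrators have $\beta>1$ under every stabilizing static gain.

Section II gives the preliminaries, and Section III defines the protocols. Section IV contains the main results. Section V gives two explicit examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{sr}(\cdot)$ for the spectral radius, and $e_i$ for the coordinate vectors. The imaginary unit is $\mathrm i$, and logarithms are natural. The closed right half-plane is $\mathbb C_+$, and $\|\cdot\|_\infty$ is the supremum norm over $\mathbb C_+$.

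### B. Preliminaries

Agent $i$ listens to agent $j\ne i$ with weight $a_{ij}\ge0$. Its in-degree is $d_i=\sum_ja_{ij}$, and the Laplacian is $L=\operatorname{diag}(d_i)-[a_{ij}]$.

**Definition II.1.** The class $\mathbb G_N$ consists of the strongly connected digraphs with between $2$ and $N$ nodes, all $d_i\le1$, and all nonzero Laplacian eigenvalues equal to $1$. The subclass $\mathbb U_N$ consists of those in which every edge has weight $1/2$.

After the factor $1/2$ is absorbed in the gain, the graphs in $\mathbb U_N$ are unweighted, as in [1], and each agent has at most two neighbors.

**Lemma II.2** (Vesentini [12]). *If $Z$ is a holomorphic matrix function, then $\operatorname{sr}Z$ is subharmonic.*

Hence, if $Z$ is continuous on $\mathbb C_+$ and holomorphic inside, and $\operatorname{sr}Z\to0$ at infinity, then $\operatorname{sr}Z$ attains its maximum on the imaginary axis.

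**Lemma II.3.** *For $\delta>0$, real $\omega\neq0$ and $\eta\in\mathbb C$,*
$$
\exp\left(\frac1\delta\int_0^\delta\log\left|1-(1-e^{-\mathrm i\omega\theta})\eta\right|d\theta\right)\ge\frac{\min(1,|\omega|\delta)\max(1,|\eta|)}{69}.
$$

The proof is in the Appendix.

### C. Problem Formulation

The agents obey
$$
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,
$$
where $(A,B)$ is stabilizable. Let $a$ be the largest real part of an eigenvalue of $A$. The delays are measurable functions $\tau_{ij}(t)\in[h,h+\delta]$, where $h\ge0$ is known. We seek the largest $\delta$ for which consensus can be guaranteed.

## III. Distributed Control Protocol

Each agent has a controller state $\eta_i$ of arbitrary finite dimension. With $\xi_i=\operatorname{col}(x_i,\eta_i)$, it receives
$$
\zeta_i(t)=\sum_ja_{ij}\left[\xi_i(t-\tau_{ij}(t))-\xi_j(t-\tau_{ij}(t))\right].
$$
A *protocol* $\mathcal P$ is a system $\dot\eta_i=A_c\eta_i-B_c\zeta_i$, $u_i=C_c\eta_i-D_c\zeta_i$, whose real matrices are the same for all agents. The closed loop is
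$$
\dot\xi_i=F\xi_i-G\zeta_i,\qquad F=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\quad G=\begin{bmatrix}BD_c\\B_c\end{bmatrix}.
$$
Every eigenvalue of $A$ is an eigenvalue of $F$. The static protocol of [1], with the sign convention of its error system, is the case $F=A$, $G=BK$.

**Definition III.1.** The agents *reach consensus* if $\xi_i-\xi_j\to0$ for all $i,j$ and all continuous initial data. The *tolerance* $\delta_h(\mathcal G,\mathcal P)$ is the supremum of the $\delta$ such that consensus is reached on $\mathcal G$ for all delays in $[h,h+\delta]$. It is zero if there is no such $\delta$.

Unlike [1], we do not require a constant limit, which unstable agents cannot have in general.

We use the error coordinates of [1]. For a graph with $N$ nodes, put
$$
U=\begin{bmatrix}\mathbf 1&-I_{N-1}\end{bmatrix},\qquad W=\begin{bmatrix}\mathbf 0^{\mathrm T}\\-I_{N-1}\end{bmatrix},\qquad \bar X=UXW .
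$$
Let $L_k$ be the Laplacian of the $k$th edge. Then $z=(U\otimes I)\xi$ satisfies
$$
\dot z=(I\otimes F)z-\sum_k(\bar L_k\otimes G)\,z(t-\tau_k(t)),\tag{1}
$$
and consensus means that every solution of (1) tends to zero.

For a graph in $\mathbb G_N$, the matrix $\Phi=I-L$ is stochastic. Since $WU=I-\mathbf 1e_1^{\mathrm T}$, we have $U\Phi=\bar\Phi U$ and $\bar\Phi^j=U\Phi^jW$. The matrix $\bar\Phi$ is nilpotent. Thus, when all delays equal $h$, the characteristic function of (1) is a power of $\det M(s)$, where
$$
M(s)=sI-F+e^{-sh}G .
$$
We call the protocol *nominally stabilizing* if $M$ is invertible on $\mathbb C_+$. For a static gain and $h=0$, this is the requirement of [1] that $A-BK$ be Hurwitz.

For such a protocol and a factorization $G=G_1G_2$, define
$$
T(s)=e^{-sh}G_2M(s)^{-1}G_1,\qquad \beta=\max_{s\in\mathbb C_+}\operatorname{sr}T(s)=\max_{\omega\in\mathbb R}\operatorname{sr}T(\mathrm i\omega).
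$$
The nonzero eigenvalues of $T$ do not depend on the factorization. Unless stated otherwise, $G_1=G$ and $G_2=I$. Note that $e^{sh}T(s)=O(1/|s|)$ at infinity in $\mathbb C_+$.

## IV. Main Results

The first lemma is a small-gain estimate of standard type. Its proof is in the Appendix.

**Lemma IV.1.** *Let the protocol be nominally stabilizing, and let $\mathcal G\in\mathbb G_N$.*

*(i) If $\delta\|sT\|_\infty<1$, consensus is reached for every common delay $\tau(t)\in[h,h+\delta]$.*

*(ii) If $2N^3\delta\sum_{j=1}^N\|sT^j\|_\infty<1$, consensus is reached for all non-uniform delays in $[h,h+\delta]$.*

We now construct the extremal graphs. Fix integers $\ell\ge m\ge1$ and $p\in(0,1)$, and put $q=1-p$. The graph $\mathcal G(\ell,m,p)$ has a node $o$ and nodes $(b,k)$ with $1\le k\le\ell$ and $0\le b<\min(k,m)$. With $k^+=\min(k+1,\ell)$, define
$$
f_0(o)=o,\qquad f_1(o)=(0,1),\qquad f_1(b,k)=(0,k^+),
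$$
$$
f_0(b,k)=\begin{cases}(b+1,k^+),&b<m-1,\\ o,&b=m-1.\end{cases}
$$
Node $i$ listens to $f_0(i)$ with weight $p$ and to $f_1(i)$ with weight $q$. Self-loops are omitted. There are at most $m\ell+1$ nodes.

For $m=1$, this is a directed ring in which $o$ also broadcasts to everyone, and $\Phi$ is the classical winning-streak chain [13]. For general $m$, the maps $f_0,f_1$ form a definite automaton in the sense of [14].

The *marked edge* is the one on which $u=(m-1,\ell)$ listens to $o$. *Mismatch $\theta$* means that this edge has constant delay $h+\theta$ and every other edge has delay $h$.

**Lemma IV.2.** *The graph $\mathcal G(\ell,m,p)$ belongs to $\mathbb G_{m\ell+1}$, and to $\mathbb U_{m\ell+1}$ if $p=1/2$. There is a polynomial $H_\ell$, with $H_\ell(0)=0$ and $0\le H_\ell(1)\le1$, that has the following properties.*

*(i) A nominally stabilizing protocol fails to reach consensus under mismatch $\theta$ if*
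$$
X_\theta(s)=I-(1-e^{-s\theta})H_\ell(T(s))
$$
*is singular for some $s\in\mathbb C_+$.*

*(ii) If $m=1$, then $H_\ell(\gamma)=p\gamma\sum_{j=0}^{\ell-1}(q\gamma)^j$.*

*(iii) For fixed $(m,p)$, there are $\rho\in(0,1)$ and $c_0>0$ such that, for each $\sigma>1/\rho$,*
$$
\frac{H_\ell(\gamma)}{(\rho\gamma)^\ell}\longrightarrow\frac{c_0}{\rho-1/\gamma}\quad\text{uniformly on }|\gamma|\ge\sigma\text{ as }\ell\to\infty .
$$
*If $m=1$, then $\rho=q$. If $p=1/2$, then $\rho\to1$ as $m\to\infty$.*

The proof is in the Appendix. Write $\mathcal R_N=\mathcal G(N-1,1,1/N)$, which has exactly $N$ nodes.

**Theorem IV.3.** *Let $a>0$, $h\ge0$ and $N\ge2$.*

*(i) If a protocol reaches consensus on $\mathcal R_N$ under every mismatch $\theta\in[0,\delta]$, then*
$$
\frac{a\delta}{1+a\delta}\le563\,N\,e^{-ah(N-1)}.\tag{2}
$$

*(ii) There is $c=c(A,h)>0$ such that, for each $N$, one protocol has tolerance at least $cN^{-n-4}e^{-ahN}$ on every graph in $\mathbb G_N$.*

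*(iii) If $h>0$, there is $c'>0$ such that, for all large $N$, some graph in $\mathbb U_N$ has tolerance at most $e^{-c'N}$ under every protocol.*

*In particular, for fixed $h>0$,*
$$
\inf_{\mathcal G\in\mathbb G_N}\ \sup_{\mathcal P}\ \delta_h(\mathcal G,\mathcal P)=e^{-ahN+O(\log N)}\qquad(N\to\infty),
$$
*and the same holds with the infimum and supremum exchanged.*

**Proof.** *Step 1: a bound valid for every protocol.* Suppose consensus is reached on $\mathcal G(\ell,m,p)$ under every mismatch in $[0,\delta]$, where $\delta>0$. Put
$$
\Omega=\sup_{\gamma\in\mathbb C}\frac{|\gamma|^\ell}{\max(1,|H_\ell(\gamma)|)} .
$$
We claim that
$$
\frac{a\delta}{1+a\delta}\le69\,\Omega\,e^{-ah\ell}.\tag{3}
$$
The argument extends the classical maximum-principle proof of $\|T\|_\infty\ge e^{ah}$ [15]. The additional ingredient is to divide by the geometric mean of $X_\theta$ over the mismatch.

Taking $\theta=0$ shows that the protocol is nominally stabilizing. By Lemma IV.2(i), $X_\theta(s)$ is then invertible for all $\theta\in[0,\delta]$ and $s\in\mathbb C_+$. Define
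$$
\Lambda_\theta(s)=\int_0^\theta X_\vartheta(s)^{-1}\,\partial_\vartheta X_\vartheta(s)\,d\vartheta,
$$
$$
Z(s)=\frac{s\delta}{1+s\delta}\left(e^{sh}T(s)\right)^\ell\exp\left(-\frac1\delta\int_0^\delta\Lambda_\theta(s)\,d\theta\right).
$$
The function $Z$ is continuous on $\mathbb C_+$ and holomorphic inside.

For fixed $s$, a basis that triangularizes $T(s)$ triangularizes all these matrices. Since $X_0=I$, the diagonal entries of $\Lambda_\theta$ are logarithms of those of $X_\theta$. The moduli of the eigenvalues of $Z(s)$ are therefore
$$
\left|\frac{s\delta}{1+s\delta}\right|e^{\ell h\operatorname{Re}s}\,|\gamma|^\ell\exp\left(-\frac1\delta\int_0^\delta\log\left|1-(1-e^{-s\theta})H_\ell(\gamma)\right|d\theta\right),\tag{4}
$$
where $\gamma$ runs over the eigenvalues of $T(s)$.

As $s\to\infty$ in $\mathbb C_+$, both $e^{sh}\gamma$ and $H_\ell(\gamma)$ tend to zero, so (4) tends to zero. For $s=\mathrm i\omega$, the first factor is at most $\min(1,|\omega|\delta)$, so Lemma II.3 bounds (4) by $69\Omega$. By Lemma II.2, $\operatorname{sr}Z\le69\Omega$ throughout $\mathbb C_+$.

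Now take $Fv=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda=a$. Then $M(\lambda)v=e^{-\lambda h}Gv$, so $T(\lambda)v=v$. Evaluate (4) at $s=\lambda$ and $\gamma=1$. The number $1-(1-e^{-\lambda\theta})H_\ell(1)$ is a convex combination of $1$ and $e^{-\lambda\theta}$, so the last factor of (4) is at least one. The first factor is at least $a\delta/(1+a\delta)$. This proves (3).

*Step 2: proof of (i).* For $m=1$ and $|\gamma|\ge1$, Lemma IV.2(ii) gives
$$
|q\gamma|^\ell=\left|1+\frac{q-1/\gamma}{p}H_\ell(\gamma)\right|\le\frac3p\max(1,|H_\ell(\gamma)|).
$$
The resulting bound is trivial for $|\gamma|<1$, so $\Omega\le3/(pq^\ell)$. For $p=1/N$ and $\ell=N-1$, this is at most $3eN$. Since $207e<563$, (3) implies (2).

*Step 3: proof of (iii).* Take $p=1/2$. Choose $m$ and $\sigma$ with $1/\rho<\sigma<e^{ah}$. For $|\gamma|\le\sigma$, the ratio defining $\Omega$ is at most $\sigma^\ell$. For $|\gamma|\ge\sigma$, it is $O(\rho^{-\ell})$ by Lemma IV.2(iii). Thus the right side of (3) is $O((\sigma e^{-ah})^\ell)$. Take $\ell=\lfloor(N-1)/m\rfloor$.

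*Step 4: proof of (ii).* We combine the dynamic coupling of Scardovi and Sepulchre [16] with a rational approximation of predictor feedback [17]. Choose $K_0$ with $A-BK_0$ Hurwitz, and set
$$
u_i=-K_0w_i,\qquad \dot w_i=(A-BK_0)w_i-v_i,\qquad y_i=x_i-w_i .
$$
Then $\dot y_i=Ay_i+v_i$.

The function $J(s)=\int_0^he^{(A-sI)\theta}d\theta$ is entire and vanishes at infinity in $\mathbb C_+$. By density of polynomials in the disc algebra, it is a uniform limit on $\mathbb C_+$ of real, stable, strictly proper rational matrices $\tilde J$. Give $\tilde J$ a Hurwitz realization, let $\kappa=(N+1)\|A\|$, and set
$$
v_i=-\kappa\Big(e^{Ah}\sum_ja_{ij}(y_i-y_j)(t-\tau_{ij}(t))+\tilde Jv_i\Big).
$$
This is a protocol whose controller state consists of $w_i$ and the state of $\tilde J$. Factor $G=G_1G_2$ with $G_2\xi_i=y_i$.

Put $D_0=(s+\kappa)I-A$. Since $J(s)(sI-A)=I-e^{(A-sI)h}$,
$$
D:=(I+\kappa\tilde J)(sI-A)+\kappa e^{(A-sI)h}=\left[I+\kappa(\tilde J-J)(sI-A)D_0^{-1}\right]D_0 .
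$$
Hence $D$ is invertible on $\mathbb C_+$ when $\tilde J$ is close enough to $J$.

Suppose $M(s)\xi=0$ with $s\in\mathbb C_+$. Then $Dy=0$, so $y=0$ and $v=(sI-A)y=0$. The remaining states belong to Hurwitz systems driven by $v$, so they vanish too. Thus the protocol is nominally stabilizing.

Its transfer function is $T=\kappa D^{-1}e^{(A-sI)h}$. Let $T_0=\kappa D_0^{-1}e^{(A-sI)h}$. As $\tilde J\to J$, we have $T\to T_0$ and $sT\to sT_0$ uniformly on $\mathbb C_+$.

Both $\|\kappa D_0^{-1}\|_\infty$ and $\|sD_0^{-1}\|_\infty$ are at most $1+1/N$, and $D_0$ commutes with $A$. For $1\le j\le N$, it follows that
$$
\|sT_0^j\|_\infty\le e\kappa\|e^{Ajh}\|\le C(A,h)\,N^{n}e^{ahN}.
$$
For each $N$, choose $\tilde J$ so that $T$ satisfies these bounds with $2C(A,h)$. Lemma IV.1(ii) gives (ii). The final assertion follows from (i) and (ii). $\square$

**Corollary IV.4.** *Let $a>0$. If a protocol reaches consensus on $\mathcal R_N$ for all constant edge delays in $[0,\bar\tau]$, then*
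$$
\bar\tau\le\frac{2\log N+8}{a(N-1)} .
$$

**Proof.** Put $\delta=1/(a(N-1))$. We may assume $\bar\tau\ge\delta$. Applying (2) with $h=\bar\tau-\delta$ gives $e^{a\bar\tau(N-1)}\le563eN^2<e^8N^2$. $\square$

In contrast, by Lemma IV.1(i), any $K$ with $A-BK$ Hurwitz tolerates a common time-varying delay on $\mathcal R_N$ up to a bound independent of $N$.

The protocols above may depend on $N$. When the protocol is fixed, exponential decay can occur even for $h=0$ and $a=0$.

**Theorem IV.5.** *Fix $h\ge0$ and a nominally stabilizing protocol $\mathcal P$.*

*(i) If $\beta>1$, then as $N\to\infty$,*
$$
\inf_{\mathcal G\in\mathbb G_N}\delta_h(\mathcal G,\mathcal P)=\beta^{-N+o(N)},\qquad \inf_{\mathcal G\in\mathbb U_N}\delta_h(\mathcal G,\mathcal P)=e^{-\Theta(N)} .
$$
*Both upper bounds are obtained with a constant mismatch on one edge.*

*(ii) If $\beta\le1$, both infima are at least $cN^{-C}$ for some $c,C>0$.*

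*(iii) We have $\beta>1$ if $a>0$. We also have $\beta>1$ if $G$ has rank one and $A$ has a repeated eigenvalue on the imaginary axis.*

**Proof.** Let $\nu$ be the size of $T$. Its Schur form gives $\|T^j\|_\infty\le C(j+1)^\nu\max(1,\beta)^j$. Also $\|sT^j\|_\infty\le\|sT\|_\infty\|T^{j-1}\|_\infty$. Lemma IV.1(ii) now yields (ii) and the lower bounds in (i).

For the upper bounds, fix $\beta'\in(1,\beta)$. Outside a discrete subset of the open right half-plane, the eigenvalues of $T$ are locally holomorphic. Hence there is a holomorphic eigenvalue $\gamma(s)$ near a point $s_0$, with $\operatorname{Re}s_0>0$ and $|\gamma(s_0)|>\beta'$. It is not constant. Otherwise $\det(\gamma(s_0)I-T(s))$ would vanish identically, contradicting $T(s)\to0$.

Choose $(m,p)$ with $\rho\beta'>1$, and put $\theta_\ell=|\rho\gamma(s_0)|^{-\ell}$. On a small disc about $s_0$, write $\gamma(s)/|\gamma(s_0)|=e^{g(s)}$. Then $g$ is nonconstant and $g(s_0)$ is purely imaginary. By Lemma IV.2(iii),
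$$
(1-e^{-s\theta_\ell})H_\ell(\gamma(s))=e^{\ell g(s)}\varphi_\ell(s),\qquad \varphi_\ell(s)\to\frac{c_0s}{\rho-1/\gamma(s)},\tag{5}
$$
uniformly on the disc. The limit has no zeros. For large $\ell$, the functions $\varphi_\ell$ therefore have uniformly bounded holomorphic logarithms.

Choose integers $k_\ell$ with $2\pi\mathrm ik_\ell/\ell\to g(s_0)$. Then
$$
g(s)+\frac{\log\varphi_\ell(s)-2\pi\mathrm ik_\ell}{\ell}\longrightarrow g(s)-g(s_0)
$$
uniformly. By Hurwitz's theorem, the left side has a zero in the disc for all large $\ell$. At that zero the product in (5) equals one, so $X_{\theta_\ell}$ is singular. The tolerance of $\mathcal G(\ell,m,p)$ is thus at most $(\rho\beta')^{-\ell}$.

For $\mathbb G_N$, take $m=1$ and $\ell=N-1$. Then $\rho\beta'=q\beta'$ can be chosen arbitrarily close to $\beta$. For $\mathbb U_N$, take $p=1/2$, a large fixed $m$, and $\ell=\lfloor(N-1)/m\rfloor$. This proves (i).

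If $a>0$, Step 1 of the previous proof shows that $T$ has eigenvalue $1$ at an interior point of $\mathbb C_+$. Since $\operatorname{sr}T$ is subharmonic and vanishes at infinity, the strong maximum principle gives $\beta>1$.

If $G$ has rank one, factor it so that $T$ is scalar. Then $1-T=\det(sI-F)/\det M$. Near a repeated eigenvalue $\mathrm i\omega_0$,
$$
T(s)=1+c_1(s-\mathrm i\omega_0)^k(1+o(1)),\qquad c_1\ne0,\quad k\ge2 .
$$
Because $k\ge2$, the term $c_1(s-\mathrm i\omega_0)^k$ has positive real part along some ray into the right half-plane. Hence $\beta>1$. $\square$

**Remark IV.6.** For a fixed protocol, other spectra cannot make the decay faster than exponential. Suppose $sI-F+\lambda e^{-sh}G$ is invertible on $\mathbb C_+$ for every $\lambda$ in a fixed compact set. Consider any strongly connected graph with $N$ nodes and $d_i\le1$ whose nonzero Laplacian eigenvalues lie in this set. On $\mathbb C_+$, the matrix
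$$
Y(s)=(s+1)^{-1}\left[I\otimes(sI-F)+e^{-sh}\bar L\otimes G\right]
$$
has uniformly bounded row norms, and $|\det Y|\ge e^{-O(N)}$. Cramer's rule and Hadamard's inequality give $\|Y^{-1}\|_\infty\le e^{O(N)}$. The proof of Lemma IV.1(ii) then gives a tolerance of at least $e^{-O(N)}$.

## V. Examples

**A ring with a broadcaster.** Take 41 agents $\dot x_i=3x_i+u_i$ on $\mathcal G(40,1,1/2)$, with $G=4$ and $h=0$. This corresponds to unit edge weights and gain $2$. Here $T(s)=4/(s+1)$. By Lemma IV.1(i), consensus holds for every common time-varying delay in $[0,0.24]$.

Now delay only the marked edge, by $\theta=10^{-10}$. We have
$$
X_\theta(s)=1-(1-e^{-s\theta})\sum_{j=1}^{40}\left(\frac2{s+1}\right)^j .
$$
At $s=1/40$, the last summand exceeds $4.09\times10^{11}$, and $1-e^{-s\theta}>2.49\times10^{-12}$. So $X_\theta(1/40)<0$, while $X_\theta(+\infty)=1$. There is a positive real characteristic root, and the agents diverge.

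**The criterion of [1] with equal delay bounds.** Take the complete graph on three nodes with unit weights, $A=-\sqrt{11}$ and $B=K=1$. In the notation of [1], give all six edges the bounds $\bar\tau_k=4$ and $\mu_k=0.1$. Choose $P=1$, $Q_k=\sqrt{11}/6$, $S_{kj}=\sigma$ and $R_k=\varepsilon$. The LMI of [1] is equivalent to negative definiteness of the following form in $(z,w_k,v_k)$:
$$
\begin{aligned}
&-\sqrt{11}\|z\|^2-2\sum_kz^{\mathrm T}\bar L_kw_k-\frac{0.9\sqrt{11}}6\sum_k\|w_k\|^2-\sigma\sum_{k<j}\|w_k-w_j\|^2\\
&\quad-\varepsilon\sum_k\left(\|z-w_k\|^2+\|w_k-v_k\|^2\right)+96\varepsilon\Big\|Az-\sum_k\bar L_kw_k\Big\|^2 .
\end{aligned}
$$
We have $\sum_k\bar L_k=3I$ and $9<0.9\cdot11$. Hence the first line is negative definite on the subspace where all $w_k$ coincide. For large $\sigma$, it is negative definite in all of $(z,w_k)$. For small $\varepsilon>0$, the whole form is then negative definite, so the LMI is feasible.

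Now put $\psi=\pi-\arctan(1/\sqrt{11})$ and $\tau_{l,l\pm1}=\psi\mp\pi/6$, with indices modulo $3$. These constant delays lie in $(0,4)$. Since
$$
1-e^{\pm2\pi\mathrm i/3}=\sqrt3\,e^{\mp\mathrm i\pi/6},\qquad \mathrm i+\sqrt{11}=-2\sqrt3\,e^{-\mathrm i\psi},
$$
the functions $x_l(t)=\cos(t+2\pi l/3)$ solve the closed loop. Consensus fails, so the main theorem of [1] does not hold as stated. None of our proofs uses that theorem.

## VI. Conclusion

On directed networks, a margin for a common delay can give almost no protection against delay mismatch. For spectral abscissa $a>0$ and nominal delay $h>0$, the optimal worst-case tolerance over $\mathbb G_N$ is $e^{-ahN}$ up to polynomial factors. The obstructions use constant delays, so no bound on the delay derivative removes them. They also apply to every graph class that contains the examples.

The results concern identical, finite-dimensional, linear time-invariant protocols driven by the sum $\zeta_i$. They do not cover nonlinear, time-varying or agent-specific protocols, or protocols that process each neighbor separately. For instance, if agent $o$ alone ignores its measurement, $\mathcal R_N$ becomes acyclic.

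## Appendix

### Proof of Lemma II.3

If $|\eta|\le1/4$, the modulus in the integrand is at least $1/2$, and the claim follows.

Otherwise put $w=1-1/\eta$, so that the modulus equals $|\eta||e^{\mathrm ix}-w|$ with $x=-\omega\theta$. Let $e^{\mathrm ix_0}$ be a point of the unit circle nearest to $w$, and let $d(x)=\operatorname{dist}(x-x_0,2\pi\mathbb Z)$. Then
$$
|e^{\mathrm ix}-w|\ge\tfrac12|e^{\mathrm ix}-e^{\mathrm ix_0}|\ge d(x)/\pi .
$$
On an interval of length $b\le2\pi$, the set $\{d\le r\}$ has measure at most $2r$. The mean of $\log d$ there is therefore at least $b^{-1}\int_0^b\log(r/2)\,dr=\log(b/(2e))$.

The variable $x$ ranges over an interval of length $|\omega|\delta$. If this length exceeds $1$, split the interval into pieces with lengths in $[1,2]$. In either case, the geometric mean in the lemma is at least $|\eta|\min(1,|\omega|\delta)/(2\pi e)$. Finally, $|\eta|\ge\max(1,|\eta|)/4$ and $8\pi e<69$. $\square$

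### Proof of Lemma IV.1

We prove (ii) first. Put $y=(I\otimes G_2)z$. For $t\ge t_0=h+\delta$, Eq. (1) reads
$$
\dot z=(I\otimes F)z-(\bar L\otimes G)z(t-h)+(I\otimes G_1)d,\qquad d(t)=\sum_k(\bar L_k\otimes I)\int_{t-\tau_k(t)}^{t-h}\dot y .
$$
The system with $d=0$ is exponentially stable. Its transfer function from $d$ to $\dot y$ is
$$
se^{sh}\sum_{j=0}^{N-2}\bar\Phi^j\otimes T^{j+1}.
$$
We have $\|U\|\le\sqrt N$, $\|\Phi^j\|\le\sqrt N$ and $\|W\|=1$. So the $L^2$ gain from $d$ to $\dot y$ is at most $g=N\sum_{j=1}^N\|sT^j\|_\infty$.

Also $\sum_k\|\bar L_k\|\le\sqrt{2N}\sum_{i,j}a_{ij}\le2N^2$, whence
$$
\|d(t)\|\le2N^2\int_{t-h-\delta}^{t-h}\|\dot y\| .
$$
By causality and Young's inequality, for every $t_1>t_0$,
$$
\|\dot y\|_{L^2[0,t_1]}\le C+2N^2\delta g\,\|\dot y\|_{L^2[0,t_1]},
$$
where $C$ depends on the solution but not on $t_1$. Since $2N^2\delta g<1$, both $\dot y$ and $d$ are square integrable. So are $z$ and $\dot z$, and hence $z\to0$.

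For (i), put the nilpotent matrix $\bar\Phi$ in Jordan form. With a common delay, (1) becomes the cascade
$$
\dot z_l=Fz_l-Gz_l(t-\tau(t))+\epsilon_lGz_{l+1}(t-\tau(t)),\qquad\epsilon_l\in\{0,1\},
$$
whose last block is unforced. If $z_{l+1}$ and $\dot z_{l+1}$ are square integrable, so is
$$
z_{l+1}(t-\tau(t))=z_{l+1}(t-h)-\int_{t-\tau(t)}^{t-h}\dot z_{l+1}.
$$
The preceding argument applies to block $l$ with loop gain $\delta\|sT\|_\infty<1$, and shows that $z_l$ and $\dot z_l$ are square integrable. Induction completes the proof. $\square$

### Proof of Lemma IV.2

The matrix $\Phi=I-L$ is the transition matrix of the walk that applies $f_0$ with probability $p$ and $f_1$ with probability $q$. The word $0^m$ leads from every node to $o$, and $1^{k-b}0^b$ leads from $o$ to $(b,k)$. So the graph is strongly connected. Its in-degrees are at most one. Since $f_0(i)\ne f_1(i)$, all weights equal $1/2$ when $p=1/2$.

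Assign to $o$ the first coordinate $m$, and drive two walks by the same word. After $m$ letters, both first coordinates equal the number of trailing zeros, capped at $m$. From then on, the walks visit $o$ simultaneously. If they avoid $o$ for $\ell$ further steps, both second coordinates equal $\ell$. In either case they coincide after $m+\ell$ letters. Thus $\Phi^{m+\ell}$ has rank one, and all nonzero eigenvalues of $L$ equal $1$.

The marked edge has Laplacian $L_*=p\,e_u(e_u-e_o)^{\mathrm T}$. Under mismatch $\theta$, the characteristic matrix of (1) is
$$
(I\otimes M)\left[I-\left(\bar\Phi+(1-e^{-s\theta})\bar L_*\right)\otimes T\right].
$$
Here $\bar\Phi$ is nilpotent, $\bar L_*$ has rank one, and $(e_u-e_o)^{\mathrm T}WU=(e_u-e_o)^{\mathrm T}$. The matrix determinant lemma therefore gives
$$
\det\left(I-\gamma\bar\Phi-\gamma(1-e^{-s\theta})\bar L_*\right)=1-(1-e^{-s\theta})H_\ell(\gamma),
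$$
where
$$
H_\ell(\gamma)=p\gamma\sum_{j\ge0}\left[(\Phi^j)_{uu}-(\Phi^j)_{ou}\right]\gamma^j .
$$
Triangularizing $T$ shows that the characteristic function is $\det X_\theta$ times a power of $\det M$. A zero in $\mathbb C_+$ gives a solution of (1) that does not decay. This proves (i).

To compute $H_\ell$, drive the walks from $u$ and $o$ by the same word. Their first coordinates agree after one letter, and they merge on reaching $o$. Until then, their second coordinates at step $j\ge1$ are $\ell$ and $\min(j,\ell)$. Consequently,
$$
H_\ell(\gamma)=p\gamma\sum_{j=0}^{\ell-1}\alpha_j\gamma^j,\qquad \alpha_j=(\Psi^j)_{m-1,m-1}.
$$
Here $\Psi$ is the transition matrix of the first coordinate on $\{0,\dots,m-1\}$, killed on reaching $o$. Its nonzero entries are $\Psi_{b,0}=q$ and $\Psi_{b,b+1}=p$.

The value $H_\ell(1)$ is the probability that this chain, started at $m-1$, is killed within $\ell$ steps. It therefore lies in $[0,1]$. For $m=1$, we have $\alpha_j=q^j$, which is (ii).

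The matrix $\Psi$ is primitive. By the Perron–Frobenius theorem, $\alpha_j=c\rho^j+O(\rho_1^j)$ with $c>0$ and $0<\rho_1<\rho<1$. Uniformly for $|\gamma|\ge\sigma>1/\rho$, it follows that
$$
\frac{H_\ell(\gamma)}{(\rho\gamma)^\ell}=\frac{cp\,\left(1-(\rho\gamma)^{-\ell}\right)}{\rho-1/\gamma}+O\!\left(\ell\max\left(\frac1{\rho\sigma},\frac{\rho_1}\rho\right)^{\ell-1}\right).
$$
This gives the limit in (iii) with $c_0=cp$.

Finally, the Perron root satisfies $q\sum_{b=0}^{m-1}p^b\rho^{-b-1}=1$. For $m=1$, this gives $\rho=q$. For $p=1/2$, it reads $\sum_{b=1}^m(2\rho)^{-b}=1$, so $\rho\to1$ as $m\to\infty$. $\square$
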